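\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Near-Feasible Stable Matchings with Choice Functions:\\ Optimality and the Tractability Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-bipartite matching market need not have a stable matching, but small changes to capacities can restore one. For the {\sc Stable Fixtures} problem, where each agent has one ranking and one capacity, Glitzner recently showed that the least total capacity change equals the least number of blocking entries, a measure of the incentives to deviate. Moreover, one efficiently computable solution minimises both quantities, in total and per agent.

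We determine how far this theorem extends when agents have choice functions. We prove that the two aggregate optima coincide, and are attained together in polynomial time, for a class of choice functions that we call \emph{regular}. It contains all substitutable, size-monotone functions and some with complementarities. The class is maximal: adding any one consistent, non-regular choice function to the roommates model makes it {\sf NP-complete} to decide whether the optimum is zero. For regular agents of \emph{width} at most three, such as agents with three separately ranked blocks of seats, the same solution is also optimal per agent. With four blocks, the two levels can conflict, and minimising the largest number of blocking entries of an agent is {\sf NP-hard}. Finally, we locate the exact ratio of costs between the two kinds of blocking entry at which the aggregate problem becomes {\sf NP-hard}.
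\end{abstract}

\section{Introduction}
\label{sec:intro}

A matching is stable if no agent wants to drop a partner and no two agents want to start a new partnership. When the market does not split into two sides, such a matching may not exist \cite{GS}. The organiser can then modify the instance slightly, or tolerate some incentives to deviate. In either case, the question is how little will suffice.

Glitzner \cite{Gli} answered this for the {\sc Stable Fixtures} problem ({\sc sf}), in which each agent takes their best available partners up to a capacity. He measured incentives by \emph{blocking entries}, which count the partners an agent would drop and the blocking pairs the agent is in. The least total capacity modification and the least number of blocking entries both equal the number $|\mathcal O_I^{\geq3}|$ of odd cycles of length at least 3 in a generalised stable partition \cite[Theorems 3.6 and 4.9]{Gli}. Raising one capacity on each such cycle attains both minima, and also minimises the largest burden on any one agent.

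Many agents cannot be described by one ranking and one capacity. A school may reserve seats for certain groups, a hospital may hire through several departments, and an academic may take on a student only when a funding partner is available. Such agents are modelled by \emph{choice functions}. The description above then breaks down: an agent can lie on many cycles, and a market can be unsolvable without having any odd cycle. We ask for which agents the theorem nevertheless survives.

\subsection{Contributions and Structure}

Our results are as follows. The terms are defined in Section \ref{sec:model}.
\begin{enumerate}
\item \emph{Aggregate optimality.} If all choice functions are regular, then the least total modification giving a solvable regular instance equals the least number of blocking entries. One solution attains both and can be found in polynomial time (Theorems \ref{thm:mod} and \ref{thm:main}). For agents with any number of blocks of seats, an optimal modification changes each block capacity by at most 1, and can use only increases or only decreases (Theorem \ref{thm:blocks}).
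\item \emph{Maximality.} Any single consistent choice function that is not regular, used alongside ordinary roommates agents, makes solvability {\sf NP-complete} (Theorem \ref{thm:dichotomy}).
\item \emph{Individual optimality.} Our solution gives a regular agent of width $w$ at most $\lceil w/3\rceil$ modifications and blocking entries. It is therefore optimal at both levels when all widths are at most 3. For blocking entries, the bound is tight, and both compatibility and tractability fail at width 4 (Theorem \ref{thm:four}).
\item \emph{Weighted entries.} Let an entry cost $\alpha>0$ if it comes from a blocking pair and $\beta>0$ if it comes from an unwanted partner. Minimising the total cost is polynomial for regular instances if $\beta\leq\alpha$, and {\sf NP-hard} already for roommates instances if $\beta>\alpha$ (Theorem \ref{thm:weights}). Hardness was previously shown for $\beta\geq n^2\alpha$, where $n$ is the number of agents \cite[Section 7.1]{Gli}.
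\end{enumerate}
The {\sc sf} model is the case of one block per agent, so the two theorems of \cite{Gli} quoted above follow. Our proofs do not use them. Instead, we identify both optima with the least distance by which a certain nonexpansive map of a hypercube moves a point.

Section \ref{sec:model} gives the model and related work. Section \ref{sec:mod} treats modifications and Section \ref{sec:inc} treats incentives. Section \ref{sec:hard} proves the negative results, and Section \ref{sec:conc} concludes.

\section{Background}
\label{sec:model}

A \emph{choice function} on a finite set $U$ of options assigns a subset $C(X)\subseteq X$ to each $X\subseteq U$. We write $R(X)=X\setminus C(X)$ for the rejected options, $X+b$ for $X\cup\{b\}$, and $\sd$ for symmetric difference.

\begin{definition}[Instance]
An \emph{instance} $I$ consists of a simple graph $(A,E)$ with $n$ agents and $m$ edges, and a choice function $C_a$ on the neighbours of each $a\in A$. A \emph{matching} is any set $M\subseteq E$, and $M(a)$ is the set of partners of $a$ in $M$.
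\end{definition}

Algorithms access choice functions through an oracle. Matchings are allowed to overload agents, and the next definition charges for this.

\begin{definition}[Blocking Entry]
For $ab\in E$, the ordered pair $(a,b)$ is a \emph{blocking entry} of $a$ in $M$ if
\begin{enumerate}[label=(\roman*)]
\item $ab\in M$ and $b\notin C_a(M(a))$, or
\item $ab\notin M$, $b\in C_a(M(a)+b)$ and $a\in C_b(M(b)+a)$.
\end{enumerate}
In case (ii), $ab$ is a \emph{blocking pair}. Let $be_a(M)$ be the set of blocking entries of $a$, and let $be(M)=\bigcup_a be_a(M)$. We call $M$ \emph{stable} if $be(M)=\varnothing$, and $I$ \emph{solvable} if it has a stable matching.
\end{definition}

For {\sc sf} instances this is exactly the notion of \cite{Gli}. We now define our class of agents.

\begin{definition}[Regularity and Width]
A choice function $C$ is \emph{consistent} if it satisfies (R1) below, and \emph{regular} if it satisfies all three conditions.
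\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item If $C(X)\subseteq Y\subseteq X$, then $C(Y)=C(X)$.
\item If $C(X)=C(Y)$, then $C(X\cup Y)=C(X)$.
\item If $b\notin X$, then $C(X)\sd C(X+b)$ contains at most one element of $X$.
\end{enumerate}
An option $d\in X$ is \emph{marginal} in $X$ if $d\in C(X)\sd C(X+b)$ for some $b\notin X$. The \emph{width} of $C$ is the largest number of marginal options in any set $X$. We write $w_a$ for the width of $C_a$, and call an instance regular if all its choice functions are.
\end{definition}

Every agent who maximises a strict preference over sets is consistent. Condition (R2) says that options which are irrelevant separately are irrelevant together. Condition (R3) says that a new option changes the decision on at most one old option, in either direction.

\begin{definition}[Modification]
For choice functions on the same set, let $\dist(C,C')=\max_X|C(X)\sd C'(X)|$. For instances on the same graph, let $\dist(I,I')=\sum_a\dist(C_a,C'_a)$.
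\end{definition}

\subsection{Motivating Examples}
\label{sec:examples}

A choice function is \emph{substitutable} if $X\subseteq Y$ implies $R(X)\subseteq R(Y)$, and \emph{size-monotone} if $X\subseteq Y$ implies $|C(X)|\leq|C(Y)|$. A map $F$ on sets is \emph{nonexpansive} if $|F(X)\sd F(Y)|\leq|X\sd Y|$ for all $X,Y$.

\begin{prop}
\label{prop:basic}
Every substitutable, size-monotone choice function is regular. If $C$ is regular, then $R$ is nonexpansive.
\end{prop}
\begin{proof}
Substitutability gives $C(X)\subseteq C(Y)$ in (R1) and $C(X\cup Y)\subseteq C(X)$ in (R2). Size monotonicity turns both inclusions into equalities. In (R3), $C(X+b)$ is a subset of $C(X)+b$ with at least $|C(X)|$ elements, so it omits at most one.

For the second claim it suffices to compare $X$ with $X+b$. If $b$ is rejected, then $R(X+b)=R(X)+b$ by (R1). Otherwise $R$ changes only inside $X$, and (R3) applies.
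\end{proof}

Our first example is a standard model of reserved seats (compare \cite{KS}). A \emph{$k$-block agent} has $k$ ordered blocks. Each block has a non-negative integer capacity and a strict ranking of some of the agent's neighbours. In turn, each block takes the best remaining options that it ranks, up to its capacity, and passes on the rest. Options passed on by the last block are rejected. An {\sc sf} agent has one block, which ranks all neighbours. A \emph{unit agent} is an {\sc sf} agent of capacity 1.

If a block receives one extra option, then it passes on what it did before, plus at most one more option. This is either the extra option or, if the block was full, its worst member. Thus each block acts as an inclusion-preserving nonexpansive map, and so does their composition $R$. Hence block agents are substitutable and size-monotone. Two further facts follow.
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
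\item Changing one block capacity by 1 changes the choice function by distance at most 1.
\item Suppose that $R(X+b)=R(X)+d$, where $d\in C(X)$. Under $X$, the option $d$ is the worst member of a full block. Under $X+b$, it is the best ranked option that this block passes on, and every later block receives its old input plus $d$ and passes $d$ on.
\end{enumerate}
For (B2), consider the last block at which the extra option changes identity. In particular, a $k$-block agent has width at most $k$.

Regular agents can also have complementarities. Suppose that an academic accepts every available funder, and accepts their best students up to a capacity that grows by 1 with each funder. Conditions (R1) and (R2) hold because the sets involved contain the same funders, and (R3) is immediate. Only the worst accepted student and the best rejected student can be marginal, so the width is at most 2.

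\begin{example}
Academic $a$ always accepts funder $b$, and accepts student $d$ only together with $b$. Agents $b,d,e$ are unit agents with rankings
\[ b: e\succ a,\qquad d: a\succ e,\qquad e: d\succ b. \]
The graph is a cycle of length 4, yet the instance is unsolvable. A stable matching containing $ab$ would contain $ad$, and then $be$ would block. One without $ab$ would omit $ad$ and contain $de$, and then $ab$ would block. The matching $\{ab,ad,be\}$ has the single blocking entry $(b,a)$, and it becomes stable when the capacity of $b$ is raised to 2.
\end{example}

\subsection{Related Work}

Tan \cite{Tan91,Tan90} introduced stable partitions for the roommates problem and showed that deleting one agent from each odd cycle is optimal. B\'erczi, Cs\'aji and Kir\'aly \cite{BCK} gave a simpler proof, remarked on the extension to capacity decreases, and proved hardness when only specified agents may be deleted. Irving and Scott \cite{IS} introduced {\sc sf}, and Glitzner and Manlove \cite{GM} developed stable partitions for it. The closest work to ours is \cite{Gli}, from which we take the objectives and the idea of making one repair per cycle.

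Near-feasibility goes back to Nguyen and Vohra \cite{NV}, who considered markets with couples. For that setting, see the recent hardness results of Cs\'aji \cite{Csa} and the bounds of Wu, Xu and Bir\'o \cite{WXB}. Minimising blocking pairs without exceeding capacities is hard even for unit agents \cite{ABM,CHSY}.

For substitutable, size-monotone choice functions, Fleiner \cite{Fle} gave an efficient solvability test and identified odd cycles as the obstruction. Karzanov \cite{Kar} extended this structure to integer choice functions. These results describe when an instance is solvable. Ours give its exact distance from solvability, for a larger class of set-valued choice functions. Conditions (R1) and (R2) are the conditions $\widehat\alpha$ and $\widehat\gamma$ of Brandt and Harrenstein \cite{BH}.

Our main tool comes from Subramanian \cite{Sub} and Feder \cite{Fed92,Fed95}, who treated stable matchings as fixed points of Boolean networks. Feder developed the theory of nonexpansive networks, including polynomial-time algorithms. Building on Mayr and Subramanian \cite{MS}, he also showed that nonexpansiveness marks the boundary of tractability for network stability. Theorem \ref{thm:dichotomy} is a counterpart for pairwise stability, where the further condition (R2) is needed.

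\section{Minimal Modifications}
\label{sec:mod}

We first collect facts about nonexpansive maps. We then attach such a map to every regular instance and read off the optimal modifications.

\subsection{Preliminary and Known Results}

The material in this subsection belongs in substance to the fixed cube theory of Bandelt and van de Vel \cite{BV} and Feder \cite{Fed92,Fed95}. We prove it in the form that we need.

Identify the subsets of a finite set $H$ with the points of the cube $\{0,1\}^H$, and let $F$ be a nonexpansive map of the cube to itself. A \emph{face} is obtained by fixing some coordinates and leaving the others \emph{free}. A \emph{core} of $F$ is an inclusion-minimal face $Q$ with $F(Q)\subseteq Q$. A core exists because the whole cube is a face.

\begin{lemma}
\label{lem:core}
Let $Q$ be a core with set of free coordinates $K$. There are a permutation $\pi$ of $K$ and signs $\varepsilon_h\in\{0,1\}$ such that
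\[ F(X)_{\pi(h)}=X_h\oplus\varepsilon_h\qquad\text{for all }X\in Q,\ h\in K, \]
where $\oplus$ is addition modulo 2. The signs on each cycle of $\pi$ have odd sum.
\end{lemma}
\begin{proof}
Let $P$ be the set of periodic points of $F$ in $Q$. We show that $P=Q$.

As $F$ permutes $P$, the function $\Phi(X)=\sum_{Y\in P}|X\sd Y|$ satisfies $\Phi(F(X))\leq\Phi(X)$. Its minimisers in $Q$ form the face obtained by fixing each coordinate that has a strict majority value on $P$. This face is mapped into itself, so it is $Q$. Hence each coordinate in $K$ is \emph{balanced}: it equals 1 on exactly half of $P$.

Some power $\rho$ of $F$ maps $Q$ onto $P$ and fixes $P$ pointwise. Since $\rho$ is nonexpansive, $P$ induces a connected subgraph of the cube. The coordinatewise majority of three points of $P$ is the unique point minimising the sum of distances to them. It is therefore fixed by $\rho$ and lies in $P$.

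Suppose that a pattern of values on two coordinates $h,h'\in K$ does not occur in $P$. By balance, neither does the complementary pattern, so $X_h\oplus X_{h'}$ is constant on $P$. Then no cube edge inside $P$ changes $h$, contradicting connectivity and balance. Thus every pattern on at most two coordinates of $K$ occurs. Given a pattern on $r\geq3$ coordinates, induction provides three points of $P$ that each match it except possibly in one coordinate, a different one for each point. Their majority matches it fully. Hence $P=Q$.

So $F$ is a nonexpansive bijection of $Q$, and hence an automorphism of its cube graph. Every such automorphism has the displayed form. If a cycle had even sign sum, we could fix its coordinates so that $X_{\pi(h)}=X_h\oplus\varepsilon_h$ all along it. This would give a smaller face mapped into itself.
\end{proof}

\begin{lemma}
\label{lem:disp}
The number of cycles of $\pi$ equals $\min_{X\subseteq H}|X\sd F(X)|$. Moreover, let $S\subseteq K$ contain one coordinate from each cycle. For any prescribed values on $S$, some $X\in Q$ takes these values and satisfies $X\sd F(X)=\pi(S)$.
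\end{lemma}
\begin{proof}
Starting from the values on $S$ and moving backwards round each cycle, impose $X_{\pi(h)}=X_h\oplus\varepsilon_h$ for all $h\in K\setminus S$. The sign sums are odd, so this equation fails for each $h\in S$. This proves the second claim. For the same reason, every $Y\in Q$ differs from $F(Y)$ somewhere on each cycle.

Now let $X$ be arbitrary, and let $Y\in Q$ agree with $X$ on $K$. Let $p$ and $p'$ be the distances of $X$ and $F(X)$ from $Q$. Let $q$ count the coordinates of $K$ on which $F(X)$ and $F(Y)$ differ. Nonexpansiveness gives $p'+q\leq p$. Counting outside and inside $K$ separately,
\[ |X\sd F(X)|\;\geq\;(p-p')+\bigl(|Y\sd F(Y)|-q\bigr)\;\geq\;|Y\sd F(Y)|, \]
which is at least the number of cycles.
\end{proof}

\begin{lemma}
\label{lem:find}
A core, with its permutation and signs, can be found in polynomial time using $O(|H|^2)$ evaluations of $F$.
\end{lemma}
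\begin{proof}
For a face $B$, let $F_B:B\to B$ apply $F$ and then reset the fixed coordinates of $B$. This map is nonexpansive. Let $h$ be free in $B$, let $\sigma\in\{0,1\}$, and put $B'=\{X\in B:X_h=\sigma\}$. For $X,Y\in B'$,
\begin{equation}
\label{eq:budget}
|F_{B'}(X)\sd F_{B'}(Y)|+|F(X)_h-F(Y)_h|\leq|X\sd Y|.
\end{equation}
On any core of $F_{B'}$ this map preserves distances, so $F(Y)_h$ has a constant value $\tau$ there. Iterate $F_{B'}$ from any $X^0\in B'$, obtaining $X^0,X^1,\dots$, and also from a point of the core. Summing \eqref{eq:budget} along the two sequences shows that $F(X^t)_h\neq\tau$ for at most $|H|$ indices $t$. So $\tau$ is the majority of the first $2|H|+1$ values $F(X^t)_h$. In particular, it is the same for all cores of $F_{B'}$.

Say that $(h,\sigma)$ \emph{passes} if $\tau=\sigma$. In that case $F_B$ and $F_{B'}$ agree on every core of $F_{B'}$, which is therefore a core of $F_B$. Conversely, if a core of $F_B$ lies in $B'$, then it is a core of $F_{B'}$ and $(h,\sigma)$ passes.

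Start with the whole cube as $B$ and consider each coordinate once. If one of its two values passes, replace $B$ by the corresponding $B'$. A core $Q$ of the final map $F_B$ is a core of all earlier maps, including $F$. If $Q$ fixed a coordinate that is still free in $B$, that coordinate would have passed its test. Hence $Q=B$. Finally, evaluating $F$ at a point of $Q$ and at its neighbours in $Q$ reveals $\pi$ and the signs.
\end{proof}

\subsection{The Cycles of a Regular Instance}

Let $I$ be regular, and let $H$ consist of the $2m$ ordered pairs $(a,b)$ with $ab\in E$. For $X\subseteq H$, regard $X(a)=\{b:(a,b)\in X\}$ as the options available to $a$. Define
\[ F(X)=\{(b,a)\in H: b\notin R_a(X(a))\},\qquad \nu(I)=\min_{X\subseteq H}|X\sd F(X)|. \]
In words, $a$ is available to $b$ in $F(X)$ unless $a$ rejects $b$ in $X$. By Proposition \ref{prop:basic}, $F$ is nonexpansive. The next lemma shows that the distance moved under $F$ counts blocking entries exactly.

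\begin{lemma}
\label{lem:dict}
Let $I$ be regular.
\begin{enumerate}[label=(\alph*)]
\item For every matching $M$, some $X\subseteq H$ satisfies $|X\sd F(X)|=|be(M)|$.
\item If $F(X)\subseteq X$, then $M_X=\{ab:(a,b),(b,a)\in X\}$ has no blocking pair, and $be(M_X)=\{(a,b):(b,a)\in X\setminus F(X)\}$.
\end{enumerate}
In particular, $I$ is solvable if and only if $\nu(I)=0$.
\end{lemma}
\begin{proof}
(a) For each edge $ab\notin M$ that does not block, choose one endpoint, say $a$, with $b\notin C_a(M(a)+b)$, and put $b$ in a set $Z_a$. Let $X(a)=M(a)\cup Z_a$. By (R1), $C_a(M(a)+b)=C_a(M(a))$ for each $b\in Z_a$. Repeated use of (R2) gives $C_a(X(a))=C_a(M(a))$, and so $R_a(X(a))=R_a(M(a))\cup Z_a$. We compare $X$ and $F(X)$ edge by edge.
\begin{itemize}
\item If $ab\in M$, both ordered pairs lie in $X$. The pair $(b,a)$ is missing from $F(X)$ exactly when $(a,b)$ is a blocking entry, and symmetrically.
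\item If $b\in Z_a$, both $X$ and $F(X)$ contain $(a,b)$ and omit $(b,a)$.
\item If $ab$ blocks, both ordered pairs lie in $F(X)$ and neither lies in $X$.
\end{itemize}
Each edge thus contributes equally to the two sides.

(b) Write $M=M_X$. If $(b,a)\notin X$, then $(b,a)\notin F(X)$, so $b\in R_a(X(a))$. Hence $C_a(X(a))\subseteq M(a)\subseteq X(a)$, and (R1) gives $C_a(M(a))=C_a(X(a))$. For an edge $ab\notin M$ we may assume $(b,a)\notin X$. Then $b\in R_a(X(a))$, so $b\notin C_a(M(a)+b)$ by (R1), and $ab$ does not block. Finally, $(a,b)$ is an entry of type (i) exactly when $(b,a)\in X$ and $b\in R_a(X(a))$.
\end{proof}

From now on, fix a core $Q$ of $F$, with $K$ and $\pi$ as in Lemma \ref{lem:core}. By Lemma \ref{lem:disp}, $\pi$ has $\nu(I)$ cycles. Changing a coordinate $(a,b)\in K$ affects only the rejections of $a$, so $\pi(a,b)=(d,a)$ for some $d$. We call $(b,a,d)$ a \emph{turn} of that cycle \emph{at} $a$. Within $Q$, changing whether $b$ is available to $a$ changes $R_a(X(a))$ in exactly the element $d$.

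\begin{lemma}
\label{lem:turn}
For every turn $(b,a,d)$, we have $d\neq b$, and $(a,d)$ is fixed to 1 on $Q$. Every cycle has turns at three or more distinct agents, and there are at most $w_a$ turns at $a$ in total.
\end{lemma}
\begin{proof}
For one value of the coordinate $(a,b)$, agent $a$ rejects $d$ at every point of $Q$ with that value. A rejected option must be available. So if $d\neq b$, then $(a,d)$ is fixed to 1.

Suppose that $d=b$, so that $(b,a)\in K$. The predecessor of $(a,b)$ under $\pi$ has the form $(b,b')$, which gives a turn $(b',b,a)$. If $b'\neq a$, the previous paragraph shows that $(b,a)$ is fixed, a contradiction. So $(a,b)$ and $(b,a)$ form a cycle of length 2. Each of the two agents then rejects the other exactly when the other is available. Both signs are 1, contradicting Lemma \ref{lem:core}.

The turns before and after $(b,a,d)$ are at $b$ and at $d$, so the cycle meets three distinct agents. Finally, choose $X\in Q$ with all free coordinates equal to 0. The options $d$ of the turns at $a$ are distinct and marginal in $X(a)$, so there are at most $w_a$ of them.
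\end{proof}

For {\sc sf}, we recover the known cycles. A \emph{stable half-matching} gives each edge a value in $\{0,\frac12,1\}$, within the capacities, such that each edge of value below 1 has an endpoint whose capacity is filled by edges at least as good. Its edges of value $\frac12$ form disjoint cycles. The odd ones are the same in every stable half-matching, and they constitute $\mathcal O_I^{\geq3}$ (see \cite{GM}, where the invariance is credited to Fleiner).

\begin{prop}
\label{prop:sf}
If $I$ is an {\sc sf} instance, then $\nu(I)=|\mathcal O_I^{\geq3}|$.
\end{prop}
\begin{proof}
Each agent has at most one turn, and substitutability makes every sign 1. So the cycles of $\pi$ trace $\nu(I)$ disjoint odd cycles in the graph. Give their edges value $\frac12$. Give value 1 to edges with both coordinates fixed to 1, and value 0 to the rest.

Since $F$ preserves the fixed coordinates, throughout $Q$ an edge of value 1 is chosen by both endpoints. An edge of value 0 is chosen by neither, and one endpoint always rejects it. Thus an agent without a turn chooses exactly their partners of value 1. An agent $a$ with turn $(b,a,d)$ chooses these and exactly one of $b,d$. As $b$ displaces $d$, this agent is full and $ad$ is their worst edge of positive value. The capacities are therefore respected. The stability condition holds at $a$ for $ad$, and at the rejecting endpoint for an edge of value 0.
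\end{proof}

\subsection{Computing Optimal Modifications}

A \emph{selection} consists of one turn from each cycle. Given a selection, let $B_a$ and $D_a$ collect the options $b$ and $d$, respectively, of the selected turns $(b,a,d)$ at $a$. Then $|B_a|=|D_a|$ and $\sum_a|D_a|=\nu(I)$. Define instances $I^+$ and $I^-$ by
\[ C_a^+(Y)=C_a(Y\setminus D_a)\cup(Y\cap D_a),\qquad C_a^-(Y)=C_a(Y\cup B_a)\setminus B_a. \]
In $I^+$, each member of $D_a$ has an extra seat of their own. In $I^-$, the seats that $B_a$ would occupy are closed.

By Lemma \ref{lem:disp}, there are points $X^+,X^-\in Q$ such that, for all $a$,
\[ D_a\subseteq R_a(X^+(a)),\qquad B_a\cap X^-(a)=\varnothing, \]
and such that both $X=X^+$ and $X=X^-$ satisfy
\begin{equation}
\label{eq:defect}
X\sd F(X)=\{(d,a):a\in A,\ d\in D_a\}.
\end{equation}
Let $X$ be either point, and suppose that a regular instance $I'$ satisfies
\begin{equation}
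\label{eq:repair}
R'_a(X(a))=R_a(X(a))\sd D_a\qquad\text{for all }a.
\end{equation}
Then $X$ is a fixed point of the map of $I'$, so $M_X$ is stable in $I'$ by Lemma \ref{lem:dict}(b).

\begin{theorem}
\label{thm:mod}
Let $I$ be regular.
\begin{enumerate}[label=(\alph*)]
\item Every regular $I'$ on the same graph satisfies $|\nu(I)-\nu(I')|\leq\dist(I,I')$. In particular, if $I'$ is solvable, then $\dist(I,I')\geq\nu(I)$.
\item For every selection, $I^+$ and $I^-$ are regular and solvable, and $\dist(C_a,C_a^\pm)=|D_a|$ for all $a$. Hence both are at distance exactly $\nu(I)$ from $I$.
\item If $C_a$ is substitutable and size-monotone, then so are $C_a^\pm$, and $C_a^-(Y)\subseteq C_a(Y)\subseteq C_a^+(Y)$ for all $Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The maps $F,F'$ of the two instances satisfy $|F(X)\sd F'(X)|\leq\dist(I,I')$ for every $X$. The claim follows from the triangle inequality.

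(b) We drop the index $a$. The function $C^+$ always accepts $D$ and independently applies $C$ to the other options, so it inherits (R1)--(R3). For $C^-$, condition (R3) is also inherited. If $C^-(Y)\subseteq Z\subseteq Y$, then $C(Y\cup B)\subseteq Z\cup B\subseteq Y\cup B$, which gives (R1). If $C^-(Y)=C^-(Z)=S$, then (R1) for $C$ gives $C(Y\cup B)=C(S\cup B)=C(Z\cup B)$. Now (R2) for $C$ gives (R2) for $C^-$.

The new rejection functions are
\begin{equation}
\label{eq:rej}
R^+(Y)=R(Y\setminus D),\qquad R^-(Y)=\bigl(R(Y\cup B)\setminus B\bigr)\cup(Y\cap B).
\end{equation}
As $R$ is nonexpansive, $R^+(Y)$ differs from $R(Y)$ in at most $|D|$ elements. The set $R^-(Y)$ differs from $R(Y)$ in at most $|B\setminus Y|$ elements outside $B$, and at most $|B\cap Y|$ inside $B$. So both distances are at most $|D|$.

At $X^+$, all of $D$ is rejected. By (R1), $C^+$ then chooses the old set together with $D$, which is \eqref{eq:repair}. At $X^-$, making $B$ available changes the rejected set in exactly $D$, and $D\cap B=\varnothing$ by Lemma \ref{lem:turn}. This again gives \eqref{eq:repair}. So $I^\pm$ are solvable, and (a) forces equality in every distance bound.

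(c) If $R$ preserves inclusion, then by \eqref{eq:rej} so do $R^\pm$, and $R^+(Y)\subseteq R(Y)\subseteq R^-(Y)$. Size monotonicity follows because $R^\pm$ are nonexpansive.
\end{proof}

For block agents, the optimum can be reached by changing capacities alone.

\begin{theorem}
\label{thm:blocks}
Let all agents of $I$ be block agents. The least total absolute change of block capacities that makes $I$ solvable is $\nu(I)$. For every selection, it is attained by raising $|D_a|$ distinct block capacities of each agent $a$ by 1, and this makes $M_{X^+}$ stable. It is also attained by lowering $|D_a|$ distinct block capacities of each agent $a$ by 1.
\end{theorem}
\begin{proof}
The lower bound follows from (B1) and Theorem \ref{thm:mod}(a). For the upper bounds we verify \eqref{eq:repair}.

Run the blocks of $a$ on $X^+(a)$. For a selected turn $(b,a,d)$, the option $d$ is rejected, so $b$ is available by substitutability. By (B2), $d$ is the best ranked option passed on by some block, and different $d$ give different blocks. Raise these capacities by 1. By induction along the blocks, each block now receives its old input minus some members of $D_a$, which it previously passed on. It therefore takes its old set, together with its own $d$ if it was raised. Exactly $D_a$ is added to the choice.

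Now run the original blocks on $X^-(a)$. By (B2), each $d\in D_a$ is the worst member of a full block, and these blocks are distinct. Lower their capacities by 1. By induction, each block receives its old input plus the members of $D_a$ released earlier. By (B2), for each of these, the block either does not rank it or was already full of better options. So the block takes its old set, without its own $d$ if it was lowered. Exactly $D_a$ is removed from the choice.
\end{proof}

\section{Instability and Incentives}
\label{sec:inc}

We now measure incentives against the original choice functions. An agent may lie on many cycles, so we also choose the selection to spread the repairs. This gives our main result.

\begin{theorem}
\label{thm:main}
Let $I$ be a regular instance. Then
\[ \min_{M\subseteq E}|be(M)|\;=\;\min\{\dist(I,I'):I'\text{ regular and solvable}\}\;=\;\nu(I). \]
With $O(nm^2)$ oracle calls and in polynomial time, one can compute a matching $M$ and an instance $I^+$ attaining these minima such that
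\begin{itemize}
\item $M$ is stable in $I^+$ and has no blocking pair in $I$;
\item every agent $a$ satisfies $|be_a(M)|=\dist(C_a,C_a^+)\leq\lceil w_a/3\rceil$.
\end{itemize}
If all widths are at most 3, this solution also minimises $\max_a|be_a(M)|$ over all matchings, and $\max_a\dist(C_a,C'_a)$ over all solvable instances $I'$ on the same graph.
\end{theorem}
\begin{proof}
The second equality is Theorem \ref{thm:mod}. By Lemma \ref{lem:dict}(a), every matching has at least $\nu(I)$ blocking entries.

Take any selection and put $M=M_{X^+}$. We showed above that $M$ is stable in $I^+$. Each $d\in D_a$ is rejected by $a$ at $X^+$, so $(d,a)\notin F(X^+)$. Hence \eqref{eq:defect} gives $F(X^+)\subseteq X^+$. By Lemma \ref{lem:dict}(b), $M$ has no blocking pair in $I$, and $be_a(M)=\{(a,d):d\in D_a\}$. In particular, $|be(M)|=\nu(I)$.

It remains to choose the selection. By Lemma \ref{lem:turn}, we can mark three turns at distinct agents on each cycle. Split the marked turns at each agent $a$ into at most $\lceil w_a/3\rceil$ groups of size at most 3. Any $r$ cycles have $3r$ marked turns, which meet at least $r$ groups. By Hall's theorem, some selection uses each group at most once, and a bipartite matching algorithm finds one. Then $|D_a|\leq\lceil w_a/3\rceil$.

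An evaluation of $F$ takes $n$ oracle calls, so Lemma \ref{lem:find} gives the running time. Finally, let all widths be at most 3. If $I$ is solvable, both of our maxima are 0. Otherwise both are 1, and neither can be 0 for any solution.
\end{proof}

Together with Proposition \ref{prop:sf} and Theorem \ref{thm:blocks}, this contains Theorems 3.6 and 4.9 of \cite{Gli}, as well as the compatibility of the individual and aggregate optima proved there.

\section{The Tractability Frontier}
\label{sec:hard}

We show that Theorem \ref{thm:main} is sharp in three respects. All reductions are from the {\sf NP-complete} problem {\sc Multicoloured Independent Set}. Its input is a graph $\Gamma$ with vertices partitioned into classes $V_1,\dots,V_k$, and a \emph{solution} is an independent set with one vertex from each class. The use of cyclic triangles to force agents to be matched is standard; see \cite{BCK} for a similar construction.

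The \emph{base agents} are $t_v$, for each vertex $v$, and $x_i,y_i,z_i$, for each class. They are unit agents with the following lists, where $v\in V_i$ and brackets are in arbitrary order:
\begin{align*}
t_v&:\ s_v\succ[t_u:uv\in E(\Gamma)]\succ x_i, & y_i&:\ z_i\succ x_i,\\
x_i&:\ [t_u:u\in V_i]\succ y_i\succ z_i, & z_i&:\ x_i\succ y_i.
\end{align*}
The agents $s_v$ depend on the reduction. Further agents may be appended to the ends of these lists.

\begin{lemma}
\label{lem:base}
Let $M$ give each base agent at most one partner from their list.
\begin{enumerate}[label=(\alph*)]
\item If $x_i$ has no partner $t_v$ with $v\in V_i$, then an edge of the triangle $x_iy_iz_i$ blocks. If every $x_i$ has such a partner and no edge $t_ut_v$ blocks, then the corresponding vertices form a solution.
\item Let $S$ be a solution. Suppose that $M$ contains all edges $y_iz_i$, the edges $x_it_v$ for $v\in S\cap V_i$, and the edges $t_vs_v$ for $v\notin S$. Then the only edges at base agents that can block are $t_vs_v$ with $v\in S$.
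\end{enumerate}
\end{lemma}
\begin{proof}
(a) Some member of the triangle has no partner inside it. If $x_i$ has no partner $t_v$ with $v\in V_i$, this member blocks with the member who ranks them first within the triangle. For the second claim, adjacent vertices $u,v$ among those chosen would give the blocking pair $t_ut_v$.

(b) Each $t_v$ with $v\notin S$ has their first choice, and $S$ is independent. Each $x_i$ prefers their partner to $y_i$ and $z_i$. Every base agent prefers their partner to all appended agents. This excludes all other edges.
\end{proof}

\subsection{Choice Functions That Are Not Regular}

\begin{theorem}
\label{thm:dichotomy}
Let $C$ be any fixed consistent choice function that is not regular. Deciding solvability is {\sf NP-complete} for instances in which every agent is a unit agent or has a copy of $C$.
\end{theorem}
\begin{proof}
Membership in {\sf NP} is clear. For each $v$, give $s=s_v$ a copy of $C$. One of its options will be $t_v$, and the others will be new unit agents. We build a \emph{switch}: a gadget with two matchings, exactly one of which contains $st_v$, such that neither gives a blocking entry to $s$ or to a new agent.

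An option is made \emph{present} by letting $s$ be its only neighbour. It is made \emph{absent} by giving it a first choice who has no other neighbour, and matching these two in both matchings. We use the following consequence of (R1): if $s$ is matched to $C(W)$, then $s$ keeps all these partners and would accept no other single member of $W$.

\emph{Case 1: (R2) fails.} Let $C(X)=C(Y)=S_0$ and $C(X\cup Y)=S_1\neq S_0$. Let $t_v$ be an option in $S_0\sd S_1$. Make the rest of $X\cup Y$ present and all other options absent. Match $s$ to $S_0$ or to $S_1$. In either case, $s$ would accept no other single member of $X\cup Y$, so this is a switch.

\emph{Case 2: (R3) fails.} Let $S_0=C(X)$ and $S_1=C(X+b)$ differ in two options $d,d'\in X$. By (R1), $b\in S_1$. Let $t_v$ be the option $d'$. Make $X\setminus\{d,d'\}$ present and all options outside $X+b$ absent. Matching $j\in\{0,1\}$ joins $s$ to $S_j$, and is completed as follows.
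\begin{itemize}
\item If $d\in S_1\setminus S_0$, use the lists $d:s\succ b$ and $b:d\succ s$. Add $db$ to matching 0.
\item If $d\in S_0\setminus S_1$, add a unit agent $p$ and use the lists $d:s\succ p$, $p:d\succ b$ and $b:p\succ s$. Add $pb$ to matching 0 and $dp$ to matching 1.
\end{itemize}
In both matchings, $s$ would accept no further member of $X$. Every other unused edge of the gadget has an endpoint who is a unit agent holding their first choice. So this too is a switch.

Given a solution $S$, set the switches so that $t_vs_v$ is used exactly when $v\notin S$. Lemma \ref{lem:base}(b) then gives a stable matching. Conversely, a stable matching gives a solution by Lemma \ref{lem:base}(a).
\end{proof}

Consider any family of consistent choice functions that contains those of all unit agents. If all its members are regular, then blocking entries can be minimised in polynomial time by Theorem \ref{thm:main}. Otherwise, no polynomial-time algorithm approximates the minimum within any factor, unless ${\sf P}={\sf NP}$.

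\subsection{Individual Incentives beyond Width Three}

\begin{theorem}
\label{thm:four}
For every $w\geq1$, there is an instance of $w$-block agents in which every matching gives some agent at least $\lceil w/3\rceil$ blocking entries. For agents with at most four blocks, it is {\sf NP-complete} to decide whether some matching has $\max_a|be_a(M)|\leq1$. Moreover, there is such an instance in which no matching minimises both $\max_a|be_a(M)|$ and $|be(M)|$.
\end{theorem}
\begin{proof}
Let $T_w$ have agent set $\{0,1,2\}^w$. Make each axis-parallel line a triangle with cyclic preferences. Each agent has one block of capacity 1 for each line through them, and it ranks only the other two agents on that line. An agent's blocks rank disjoint sets, so the triangles do not interact. Each triangle is unsolvable and so forces a blocking entry. There are $w3^{w-1}$ triangles and $3^w$ agents, which proves the first claim.

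Matching one member of a triangle to both others gives that member one entry and the others none. The incidence graph of the 27 agents and 27 lines of $T_3$ is 3-regular, so it has a perfect matching. Hence some matching of $T_3$ gives every agent exactly one entry. By counting, any matching that gives each agent at most one entry gives each exactly one.

For the reduction, give each $s_v$ capacity 0 and no neighbour other than $t_v$. Then $t_vs_v$ never blocks, and using it gives $s_v$ one entry. Identify each base agent with one agent of a private copy of $T_3$. Base agents now have four blocks, which rank disjoint sets. A solution gives a matching with at most one entry per agent, by Lemma \ref{lem:base}(b). Conversely, in such a matching each base agent has an entry inside their copy of $T_3$, and so none outside it. Lemma \ref{lem:base}(a) gives a solution.

For the last claim, take $V_1=\{v\}$ and $V_2=\{p,q,r\}$, with edges $vp$ and $vq$. Let $t_v$ prefer $t_p$ to $t_q$, and let $x_2$ prefer $t_q$ to $t_r$. The ten copies of $T_3$ force 270 entries. As $\{v,r\}$ is a solution, the individual optimum is 1. Any matching attaining it contains $x_1t_v$. It must then contain $t_ps_p$ and $t_qs_q$, since otherwise $t_vt_p$ or $t_vt_q$ blocks. So it has at least 272 entries. However, the edges $t_vt_p$, $x_2t_q$, $y_2z_2$, $x_1y_1$ and $x_1z_1$ produce only the entry $(x_1,z_1)$ outside the copies of $T_3$. Thus 271 entries suffice.
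\end{proof}

\subsection{Weighted Blocking Entries}

Following \cite[Section 7.1]{Gli}, let each entry of type (ii) cost $\alpha$ and each entry of type (i) cost $\beta$.

\begin{theorem}
\label{thm:weights}
Fix rationals $\alpha,\beta>0$. If $\beta\leq\alpha$, then the least total cost in a regular instance is $\beta\nu(I)$, and an optimal matching can be found in polynomial time. If $\beta>\alpha$, then minimising the total cost is {\sf NP-hard}, even for unit agents with complete lists.
\end{theorem}
\begin{proof}
If $\beta\leq\alpha$, every matching costs at least $\beta\nu(I)$. The matching of Theorem \ref{thm:main} has no blocking pair, so it attains this cost.

Let $\beta>\alpha$. Add a second cyclic triangle $x_i',y_i',z_i'$ for each class, where $x_i'$ ranks the agents $s_v$ with $v\in V_i$ above $y_i'$ and $z_i'$. For $v\in V_i$, let $s_v$ be a unit agent with list $t_v\succ x_i'$. Complete all lists by appending the remaining agents. Giving value 1 to the edges $t_vs_v$ and value $\frac12$ to the $2k$ triangles yields a stable half-matching. So $\nu(I)=2k$ by Proposition \ref{prop:sf}. We claim that cost at most $2k\alpha$ is achievable exactly when $\Gamma$ has a solution.

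Given a solution $S$, take the edges in Lemma \ref{lem:base}(b), all edges $y_i'z_i'$, and $x_i's_v$ for $v\in S\cap V_i$. The only blocking pairs are the $k$ edges $t_vs_v$ with $v\in S$, so the cost is $2k\alpha$.

Conversely, let $M$ cost at most $2k\alpha$. It has at least $2k$ entries and $\beta>\alpha$, so it respects all capacities and has exactly $k$ blocking pairs. Let $E_i$ consist of the edges of the two triangles of class $i$ and the edges $t_vs_v$ with $v\in V_i$. If $x_i$ is matched to some $t_v$ with $v\in V_i$, then $t_vs_v$ blocks. Otherwise, an edge of the triangle of $x_i$ blocks. The same holds for $x_i'$, with $s_v$ in place of $t_v$. So each $E_i$ contains exactly one blocking pair, and no other edge blocks. That pair cannot lie in the triangle of $x_i$, as $x_i'$ would then supply a second one. Lemma \ref{lem:base}(a) now gives a solution.
\end{proof}

\section{Conclusion and Future Directions}
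\label{sec:conc}

For regular agents, one efficiently computable number gives both the least modification that restores stability and the least total incentive to deviate. Table \ref{tab:results} shows where each of our positive results ends.

\begin{table}[!htb]
\centering
\caption{Complexity of minimising blocking entries.}
\label{tab:results}
\small
\begin{tabular}{lll}
\toprule
Objective & Polynomial time & {\sf NP-hard}\\
\midrule
Total number & regular agents & unit agents and any consistent, non-regular $C$\\
Maximum per agent & regular agents of width $\leq3$ & agents with at most four blocks\\
Total cost & regular agents, $\beta\leq\alpha$ & unit agents, $\beta>\alpha>0$\\
\bottomrule
\end{tabular}
\end{table}

Our algorithm treats the choice functions as black boxes, and on {\sc sf} instances it is slower than the $O(n^3)$ method used in \cite{Gli}. It would be useful to reduce the number of oracle calls. For larger widths, Theorem \ref{thm:main} approximates the individual optimum within a factor of $\max_a\lceil w_a/3\rceil$, and we do not know whether a constant factor is possible. Another natural question is whether the two aggregate optima remain equal when partners can make side payments.

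\end{document}
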